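# Avoiding Posterior Inflation in Reinforcement Learning: Minimax Regret from Exact Marginals and a Single Seed

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling for reinforcement learning (PSRL) draws a Markov decision process (MDP) from the posterior and follows its optimal policy. Published variants with minimax frequentist regret change the distribution being sampled: they inflate it, add a fictitious high-reward state, or act on the best of several draws. For monotone combinatorial semi-bandits, Jin et al. (2026) showed that changing only the *dependence* between posterior samples gives polynomial regret.

We show that in episodic tabular reinforcement learning, changing the dependence is enough for minimax regret. Our algorithm, *Posterior Sampling with a Single Seed* ($\texttt{PS}^3$), follows the optimal policy of one sampled MDP in which every state–action pair has exactly its Gaussian–Dirichlet posterior law. With $S$ states, $A$ actions, horizon $H$ and $T$ episodes, its expected regret on every MDP is $\tilde O(\sqrt{H^3SAT})$ plus a lower-order term, for **every** Dirichlet prior. For the standard prior $\mathrm{Dir}(1/S,\dots,1/S)$, the lower-order term is $\tilde O(H^5S^4A)$. In general it is exponential in the total mass of the prior, and we prove that no coupling of exact marginals avoids this. The algorithm also has polylogarithmic gap-dependent regret.

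**Keywords:** Reinforcement Learning, Posterior Sampling, Couplings, Regret Analysis

## 1. Introduction

PSRL (Strens, 2000; Osband et al., 2013) extends Thompson Sampling to MDPs. It keeps a posterior for the reward and transition law of each step–state–action triple, which we call a *row*. In each episode it samples the rows independently and follows the optimal policy of the resulting model. Its Bayesian regret is minimax optimal (Goo and Hong, 2026), but that guarantee is an average over the prior. The minimax guarantees that hold on every MDP concern algorithms with deliberately distorted samples (Tiapkin et al., 2022; Xiong et al., 2022).

Jin et al. (2026) took a different approach in combinatorial semi-bandits. There, independent sampling can incur regret exponential in the size $k^*$ of the optimal super arm (Wang and Chen, 2018). Their algorithm $\texttt{CTS}^3$ keeps every posterior marginal and evaluates all of them at one random quantile. For monotone rewards, its regret is within a factor $\tilde O(\sqrt{k^*})$ of the minimax rate. This suggests a more basic question:

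*Can posterior sampling be made minimax optimal in reinforcement learning, for the prior that the user chose, by changing nothing but the dependence between rows?*

### 1.1. Why the Single Seed Does Not Carry Over Directly

First, a transition law has no quantiles. Which of two laws is better depends on the values of the next states. If we rank laws by the values of the sampled model, the ranking depends on the seed, and reusing that seed need not preserve the marginals.

Second, optimism is rare without inflation. Over the randomness of the data, the posterior probability that a row is optimistic behaves roughly like a uniform variable. Among the $SH$ rows of an optimal policy, the smallest such probability can therefore be about $1/(SH)$, and no coupling makes all rows optimistic more often than that. Charging regret to optimistic episodes then loses a polynomial factor. The same effect produces the $\sqrt{k^*}$ in Jin et al. (2026).

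Third, the sharp Dirichlet anti-concentration bound of Tiapkin et al. (2022) needs prior mass on an artificial state whose value exceeds that of every real state. An ordinary prior has no such state.

### 1.2. Our Contributions

- **A single seed for vector-valued posteriors.** $\texttt{PS}^3$ sorts a pool of posterior draws in each row and uses one seed to select the same relative rank in all pools. Its marginals are exact (Proposition 3.1).
- **Minimax regret for every Dirichlet prior.** The leading term is $\tilde O(\sqrt{H^3SAT})$ and does not depend on the prior. No analogue of the factor $\sqrt{k^*}$ appears (Theorem 4.1).
- **The limit of coupling.** If a symmetric prior has total mass $\nu\gg\log S$, every coupling suffers regret $e^{\Omega(\nu)}$ on some MDP (Theorem 4.2).

**Table 1:** Sampling algorithms for episodic MDPs. Logarithmic factors and lower-order terms are omitted. The second row is as translated to this setting by Tiapkin et al. (2022).

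| Algorithm | Exact marginals | Guarantee | Regret | Modification |
|---|---|---|---|---|
| PSRL (Goo and Hong, 2026) | ✓ | Bayesian | $\sqrt{H^3SAT}$ | none |
| Agrawal and Jia (2017) | ✗ | every MDP | $H^2S\sqrt{AT}$ | inflation, best of many draws |
| Xiong et al. (2022) | ✗ | every MDP | $\sqrt{H^3SAT}$ | bonus-sized noise, clipping |
| Tiapkin et al. (2022) | ✗ | every MDP | $\sqrt{H^3SAT}$ | inflation, extra state, best of several draws |
| $\texttt{PS}^3$ (*this work*) | ✓ | every MDP | $\sqrt{H^3SAT}$ | dependence between rows |

**Notation.** We write $[n]=\{1,\dots,n\}$, $y^-=\max\{-y,0\}$ and $Pf=\sum_sP(s)f(s)$. For a pair $\theta=(r,P)$, we write $\theta f=r+Pf$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. The symbol $\tilde O(\cdot)$ also hides a fixed power of $\log(2SAHT)$.

## 2. Preliminaries

### 2.1. Episodic Reinforcement Learning

There are $S\ge2$ states, $H$ steps and a fixed initial state $s_1$. At each step and state, between $1$ and $A$ actions are available. A row $x=(h,s,a)$ has an unknown parameter $\theta_x=(r_x,P_x)$.

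**Assumption 2.1 (Environment)** *Each $r_x$ lies in $[0,1]$. A visit to $x$ returns a reward $r_x+\xi$ and a next state drawn from $P_x$, independently of each other and of the past. The law of $\xi$ depends only on $x$ and satisfies $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2/2}$ for all $\lambda$.*

**Assumption 2.2 (Bayesian model)** *The learner uses a unit-variance Gaussian likelihood for rewards and independent priors $r_x\sim\mathcal N(0,1)$ and $P_x\sim\mathrm{Dir}(\boldsymbol\alpha_x)$. The entries of each $\boldsymbol\alpha_x$ are at least $\alpha_{\min}\in(0,1]$ and sum to at most $\nu$, where $\nu\ge1$.*

Let $n_x$ be one plus the number of previous visits to $x$. The posterior of the row is
$$\Pi_x=\mathcal N(\bar r_x,1/n_x)\otimes\mathrm{Dir}(\boldsymbol\alpha_x+\text{transition counts}),$$
where $\bar r_x$ is the sum of the observed rewards divided by $n_x$. We denote its mean by $\bar\theta_x=(\bar r_x,\bar P_x)$. The likelihood is correctly specified when $\xi$ is standard Gaussian, as in Jin et al. (2026). The true MDP is fixed and is not drawn from the prior.

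**Definition 2.3** *An algorithm is an* exact-marginal sampler *if in each episode it follows an optimal policy of a random model $(\tilde\theta_x)_x$ in which, given the history, each $\tilde\theta_x$ has law $\Pi_x$.*

PSRL is the exact-marginal sampler with independent rows.

**Objective.** Policies are deterministic and Markov. Let $V_h^\pi$ and $V_h^*$ be the value of $\pi$ and the optimal value from step $h$. Put $\Delta(\pi)=V_1^*(s_1)-V_1^\pi(s_1)$, and let $\Delta_{\min}$ be its smallest positive value. If $\pi_t$ is played in episode $t$, the regret is $\mathrm{Reg}(T)=\sum_{t=1}^T\Delta(\pi_t)$.

### 2.2. Discussion of Existing Routes to Frequentist Guarantees

**Inflation and maximization.** Agrawal and Jia (2017) and Tiapkin et al. (2022) widen the posterior and keep the best of several draws in each row. The resulting model is optimistic in almost every episode, but its rows no longer follow the posterior.

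**Shared noise.** Xiong et al. (2022) perturb the empirical model with one Gaussian seed per episode. The perturbation has the size of a Bernstein confidence bonus, which gives optimism with constant probability.

**Our aim.** We stay within Definition 2.3, where optimism cannot be guaranteed even with constant probability.

## 3. Single-Seed Posterior Sampling

Let $c_0$ be a sufficiently large absolute constant, and set
$$L=\lceil c_0\log(2SAHT)\rceil,\qquad R=HL,\qquad \kappa=\frac{(3\nu RL)^\nu}{\alpha_{\min}},$$
$$M=\lceil SH\kappa L^{10}\rceil,\qquad C=L^6\sqrt{\frac{HT}{SA}}+\nu SMR^2L^3 .$$
For a function $f$ on states, put $\bar v_x(f)=1+\mathrm{Var}_{\bar P_x}(f)$.

> **Algorithm 1** Posterior Sampling with a Single Seed ($\texttt{PS}^3$)
>
> In each episode:
>
> 1. Set $W_{H+1}=0$. For $h=H,\dots,1$:
>    - For each row $x$ at step $h$, draw a *pool* of
>    $$M_x=\min\Big\{M,\ \Big\lceil C\big/\sqrt{n_x\,\bar v_x(W_{h+1})}\Big\rceil\Big\}$$
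>    independent candidates from $\Pi_x$. Sort them so that $\theta_x^{(1)}W_{h+1}\ge\dots\ge\theta_x^{(M_x)}W_{h+1}$.
>    - Set $W_h(s)=\max_a\theta^{(1)}_{(h,s,a)}W_{h+1}$.
> 2. Draw one seed $U\sim\mathrm{Unif}(0,1]$, and set $\tilde\theta_x=\theta_x^{(\lceil UM_x\rceil)}$ for every row.
> 3. Follow an optimal policy of the model $\tilde\theta$ and update the posteriors.

The function $W$ is used only to size and sort the pools. A row with $n_x\ge C^2$ has a single candidate, so it is sampled independently, as in PSRL.

**Proposition 3.1** *$\texttt{PS}^3$ is an exact-marginal sampler.*

**Proof** Fix a row $x$ at step $h$, and condition on the history and on the pools at later steps. This determines $W_{h+1}$ and $M_x$. The candidates of $x$ are then independent with law $\Pi_x$, and $\lceil UM_x\rceil$ is independent of them and uniform on $[M_x]$. Hence $\tilde\theta_x$ is a uniformly chosen candidate and has law $\Pi_x$. ∎

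An episode uses at most $SAHM$ posterior draws. For the prior $\mathrm{Dir}(1/S,\dots,1/S)$, we have $M=\tilde O(S^2H^2)$.

## 4. Regret Analysis of $\texttt{PS}^3$

### 4.1. Technical Challenges and Proof Outline

**(i) Calibration of the posterior.** Fix a row and a function $f$, and let $q_n$ be the posterior probability that $\tilde\theta_xf\ge\theta_xf$ when $n_x=n$. Outside a rare event, Lemma B.1 bounds $1/q_n$, for all large $n$ at once, by a variable with polylogarithmic mean. Small counts cost a further factor $\kappa$. The proof reverses the Chernoff bound using log-concavity, and the resulting transform is the reciprocal of a martingale.

**(ii) Near-optimism of the top rank.** With these pool sizes, the best candidate can fall short of the truth. Up to logarithms, the expected shortfall of a row is its variance divided by $C$, and these shortfalls sum to $H^2/C$ along an optimal trajectory. Because $W$ depends on adaptive counts, we compare it with a function $\underline V$ that does not (Lemmas B.2 and B.3).

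**(iii) Descending through the seeds.** The top-ranked model may be played with probability as small as $1/M$, so we cannot charge all the regret to it. We compare seed $u$ with seed $u/2$ instead. At seed $u$, a row loses only $\tilde O(uC/n_x)$ relative to its top candidate. Seeds of size about $u$ occur with probability about $u$, so the two factors cancel. The total cost is $\tilde O(C)$ times the sum of $1/n_x$ over all visits, which is $\tilde O(CSAH)$.

Together these give regret $\tilde O(TH^2/C+CSAH)$, and our choice of $C$ balances the two terms.

### 4.2. Main Theorems

**Theorem 4.1** *Under Assumptions 2.1 and 2.2, on every MDP, $\texttt{PS}^3$ satisfies*
$$\mathbb E[\mathrm{Reg}(T)]\lesssim L^8\sqrt{H^3SAT}+\nu\kappa H^4S^3AL^{17}.\tag{4.1}$$
*Moreover,*
$$\mathbb E[\mathrm{Reg}(T)]=\tilde O\Big(\frac{\kappa H^5S^2A}{\Delta_{\min}}+\nu\kappa H^4S^3A\Big).\tag{4.2}$$
*For the prior $\mathrm{Dir}(1/S,\dots,1/S)$, these bounds give*
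$$\mathbb E[\mathrm{Reg}(T)]=\tilde O\Big(\min\Big\{\sqrt{H^3SAT},\ \frac{H^6S^3A}{\Delta_{\min}}\Big\}+H^5S^4A\Big).$$

**Optimality of the leading term.** For $S\ge6$, $A\ge2$, $H\gtrsim\log S$ and $T\ge SAH$, every algorithm has regret $\Omega(\sqrt{H^3SAT})$ on some MDP (Domingues et al., 2021). That bound holds with known rewards, so it also applies here. For any fixed prior, $\kappa$ is polylogarithmic in $T$. Thus (4.1) is minimax optimal up to logarithms for large $T$.

The factor $\kappa$ is exponential in the prior mass $\nu$. This reflects a limitation of all exact-marginal samplers.

**Theorem 4.2** *There are absolute constants $c_1,c_2>0$ with the following property. Let $S\ge20$ and $\nu\ge c_1\log S$, and give every row the prior $\mathrm{Dir}(\nu/S,\dots,\nu/S)$. There is an MDP with $H=3$, $A=2$ and standard Gaussian reward noise on which every exact-marginal sampler has*
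$$\mathbb E[\mathrm{Reg}(T)]\ge e^{c_2\nu}\qquad\text{for all }T\ge e^{2c_2\nu}.$$

So for symmetric priors of constant mass, coupling gives a fully polynomial bound. For the uniform prior, where $\nu=S$, coupling attains the minimax leading term but cannot remove an additive term exponential in $S$.

**Remark 4.3 (Scope)** *Theorem 4.1 concerns expected regret with $T$ known. It makes no claim about PSRL with independent rows. The proof uses the randomness of the reward posterior, so rewards must be sampled even if they are known. The lower-order term is larger than the $\tilde O(H^3S^2A)$ of Tiapkin et al. (2022).*

## 5. Conclusion and Future Work

The minimax rate of tabular reinforcement learning can be reached without changing the prior or any marginal of the posterior. It suffices to couple the rows, with pools that shrink as the rows are visited.

**Future work.**

- **Smaller lower-order terms.** We have not optimized the powers of $S$, $H$ and $L$, or tested the algorithm empirically.
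- **Shared parameters.** When one transition law is used at several steps, a single candidate must serve several value functions. Our construction does not cover this case.

## References

S. Agrawal and R. Jia. Optimistic posterior sampling for reinforcement learning: worst-case regret bounds. *NeurIPS*, 2017. Corrected version: arXiv:1705.07041.

J. Asmuth, L. Li, M. Littman, A. Nouri, and D. Wingate. A Bayesian sampling approach to exploration in reinforcement learning. *UAI*, 2009.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

S. Brazitikos and G. Chasapis. Sharp estimates for the Cramér transform of log-concave measures and geometric applications. arXiv:2405.07253, 2024.

O. D. Domingues, P. Ménard, E. Kaufmann, and M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. *ALT*, 2021.

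T. Goo and K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.

R. L. Iman and W. J. Conover. A distribution-free approach to inducing rank correlation among input variables. *Communications in Statistics – Simulation and Computation*, 1982.

T. Jin, H. Zhao, V. Y. F. Tan, and Q. Gu. Avoiding exp(k\*) scaling for Thompson Sampling in combinatorial semi-bandits: from multiple seeds to a single seed. *COLT*, 2026.

H. Lee and M. Oh. Minimax optimal reinforcement learning with quasi-optimism. *ICLR*, 2025.

I. Osband, D. Russo, and B. Van Roy. (More) efficient reinforcement learning via posterior sampling. *NeurIPS*, 2013.

C. Riou and J. Honda. Bandit algorithms based on Thompson Sampling for bounded reward distributions. *ALT*, 2020.

M. Strens. A Bayesian framework for reinforcement learning. *ICML*, 2000.

D. Tiapkin, D. Belomestny, D. Calandriello, É. Moulines, R. Munos, A. Naumov, M. Rowland, M. Valko, and P. Ménard. Optimistic posterior sampling for reinforcement learning with few samples and tight guarantees. *NeurIPS*, 2022.

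S. Wang and W. Chen. Thompson Sampling for combinatorial semi-bandits. *ICML*, 2018.

Z. Xiong, R. Shen, Q. Cui, M. Fazel, and S. S. Du. Near-optimal randomized exploration for tabular Markov decision processes. *NeurIPS*, 2022.

Z. Zhang, X. Ji, and S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*, 2021.

## Appendix A. Related Work

**Algorithmic ideas.** The aim of preserving exact marginals, and the time-uniform control of inverse optimism probabilities, come from Jin et al. (2026). Planning with the best of several draws, which is how we compute $W$, is due to Asmuth et al. (2009), Agrawal and Jia (2017) and Tiapkin et al. (2022). Reordering samples to create dependence is classical (Iman and Conover, 1982). Our shrinking pools resemble the count-dependent confidence levels of Audibert and Bubeck (2009). Lee and Oh (2025) trade a small failure of optimism against a bonus of order $1/n$, a balance that also appears here.

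**Analytic tools.** Riou and Honda (2020) and Tiapkin et al. (2022) study tails of Dirichlet averages. The reverse Chernoff step in Lemma B.1 is a version of the log-concave comparison of Brazitikos and Chasapis (2024), and we include its short proof. Paying for a larger variance with a larger mean, as in Lemma B.3, follows Zhang et al. (2021). Lemma B.4 uses the total-variance method of Azar et al. (2017), applied to differences of value functions as in Goo and Hong (2026).

## Appendix B. Proof of Theorem 4.1

Hidden constants do not depend on $c_0$, so a spare positive power of $L$ absorbs any of them. If $M>T$, both claims follow from $\mathrm{Reg}(T)\le HT$. We therefore assume $M\le T$, which also gives $\kappa\le T$. Put
$$n_*=(\nu RL^3)^2,\qquad \Psi=\nu SRL,\qquad v_x(f)=1+\mathrm{Var}_{P_x}(f).$$
Then $C\ge2MR\sqrt{n_*}$ and $C\ge M\Psi$.

Give each row an independent *table* of $T$ noise and next-state pairs, whose $i$th entry is revealed at the $i$th visit. The tables and the counts determine the posteriors. We write $\mathbb E_\pi$ for expectation over a fresh trajectory of rows $x_1,\dots,x_H$ under $\pi$ in the true MDP, with everything else fixed. Define
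$$\iota(\pi)=\mathbb E_\pi\sum_{h=1}^H\frac1{n_{x_h}}.$$

**Lemma B.1 (Calibration)** *Fix a row $x$ and a function $f$ with $\|f\|_\infty\le R$. Let $q_n$ be the posterior probability of $\{\tilde\theta f\ge\theta_xf\}$ after the first $n-1$ table entries. There is a function $Z\ge1$ of $f$ and the table such that $\mathbb EZ\lesssim L^{10}$ and, with probability at least $1-e^{-L/3}$,*
$$q_n\ge\frac1{\kappa Z}\ \text{ for all }n\in[T],\qquad q_n\ge\frac LZ\ \text{ for all }n_*\le n\le T.\tag{B.1}$$

**A comparison function.** Fix a policy $\pi^*$ that is optimal from every step and state, and let $\mathcal X^*$ be its $SH$ rows. Set $\underline V_{H+1}=0$ and work backwards. For $x=(h,s,\pi^*_h(s))$, let $Z_x$ be given by Lemma B.1 with $f=\underline V_{h+1}$, and define
$$\epsilon_x=\frac{L\,v_x(\underline V_{h+1})\min\{Z_x,M\}}{C},\qquad \underline V_h(s)=\max\{-R,\ \theta_x\underline V_{h+1}-\epsilon_x\}.$$
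By induction, $-R\le\underline V_h\le V_h^*$. The function $\underline V_{h+1}$ depends only on tables at steps after $h$, so Lemma B.1 applies conditionally on those tables. Put
$$\varepsilon=\mathbb E_{\pi^*}\sum_h\epsilon_{x_h},\qquad \Lambda=\prod_{x\in\mathcal X^*}\Big(1+\frac{\kappa Z_x}{M}\Big).$$
Both are functions of the tables alone, and $V_1^*(s_1)-\underline V_1(s_1)\le\varepsilon$.

**Lemma B.2** *We have $\mathbb E\Lambda\lesssim1$ and $\mathbb E\varepsilon\lesssim L^{13}H^2/C$. Also, $\varepsilon\le5LMR^2/C$ always.*

**Removing rare failures.** Call the tables *good* if all of the following hold:

- $\Lambda\le T$.
- The bounds (B.1) hold for each $x\in\mathcal X^*$ with $f=\underline V_{h+1}$.
- The bounds of Lemma E.1(a) hold for every row and every $n\in[T]$, with $f$ equal to $V^*_{h+1}$, $\underline V_{h+1}$ or the indicator of any state.

Markov's inequality and a union bound show that the tables are good with probability $1-O(1/T)$.

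We may suppose that every row draws $M$ candidates and uses the first $M_x$ as its pool. Call the pools *regular* if all candidates satisfy the bounds of Lemma E.1(b), with $f$ equal to $W_{h+1}$, $V^*_{h+1}$ or any indicator. Given the history, $W_{h+1}$ is independent of the candidates at step $h$. So the pools are regular with conditional probability at least $1-e^{-L/2}$.

Suppose the tables are good and the pools are regular. Every candidate reward then has absolute value at most $L$. Hence $W$, and all values in any model assembled from candidates, are bounded in absolute value by $R$. By Lemma E.1, every candidate $\tilde\theta=(\tilde r,\tilde P)$ of a row $x$ satisfies
$$|\tilde\theta V^*_{h+1}-\theta_xV^*_{h+1}|\lesssim\sqrt{Lv_x(V^*_{h+1})/n_x}+\Psi/n_x,\tag{B.2}$$
$$|(\tilde P-P_x)F|\lesssim\sqrt{SL\,\mathrm{Var}_{P_x}(F)/n_x}+\Psi/n_x\quad\text{whenever }\|F\|_\infty\le2R.\tag{B.3}$$
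To obtain (B.3), multiply the bound $|\tilde P(s)-P_x(s)|\lesssim\sqrt{LP_x(s)/n_x}+\nu L/n_x$ by $|F(s)-P_xF|$, sum over $s$, and apply Cauchy–Schwarz.

Until Step D, fix good tables and arbitrary counts $n_x\in[T]$.

**Lemma B.3 (Near-optimism)** *With probability at least $1/(2\Lambda)$, the pools are regular and $W_1(s_1)\ge V_1^*(s_1)-\varepsilon$.*

**Lemma B.4 (Transfer to the true dynamics)** *Let $\tilde\theta$ be a model assembled from regular pools, with values $\tilde V$, and let $\pi$ be any policy.*

*(i) Suppose $\|F_h\|_\infty\le2R$ for all $h$ and $F_{H+1}=0$. For $x=(h,s,\pi_h(s))$, put $c_x=F_h(s)-\tilde P_xF_{h+1}$. Then for $\eta\in(0,1]$,*
$$\Big|F_1(s_1)-\mathbb E_\pi\sum_hc_{x_h}\Big|\le\eta\,\mathbb E_\pi\sum_h|c_{x_h}|+O(\Psi/\eta)\,\iota(\pi).$$

*(ii) For $b\ge\Psi$, put $w_b(\pi)=H^2L/b+b\,\iota(\pi)$. Then*
$$\tfrac12\Delta(\pi)-O(w_b(\pi))\le V_1^*(s_1)-\tilde V_1^\pi(s_1)\le\tfrac32\Delta(\pi)+O(w_b(\pi)).$$

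**Step A: The loss from a lower rank.** Fix regular pools. For $x=(h,s,a)$ and $u\in(0,1]$, define the nonnegative quantities
$$g_x=W_h(s)-\theta_x^{(1)}W_{h+1},\qquad e_x(u)=\theta_x^{(1)}W_{h+1}-\theta_x^{(\lceil uM_x\rceil)}W_{h+1}.$$
Write $\bar v=\bar v_x(W_{h+1})$. Regularity gives
$$e_x(u)\lesssim\Big(\sqrt{L\bar v/n_x}+RL/n_x\Big)\mathbb 1\{uM_x>1\}.\tag{B.4}$$
Call a pair $(\omega,b)$ *admissible* if $b\ge M\Psi L$ and, for all regular pools, all $u$ and all $\pi$,
$$\mathbb E_\pi\sum_he_{x_h}(u)\lesssim\omega+bu\,\iota(\pi).$$
We use two admissible pairs.

- **The pair $(0,CL)$.** If $uM_x>1$, then $M_x\ge2$, and so $M_x\le2C/\sqrt{n_x\bar v}$. Bounding the indicator in (B.4) by $uM_x$ gives $e_x(u)\lesssim u(C\sqrt L+MRL)/n_x\lesssim uCL/n_x$.
- **The pair $(HR^2L/K,\,MK)$, for any $K\ge\Psi L$.** Since $\bar v\le2R^2$, the bracket in (B.4) is $O(R^2L/K+K/n_x)$. The indicator is at most $\min\{1,uM\}$.

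Fix an admissible pair.

**Step B: Descending through the seeds.** Let $\pi_u$ be the policy chosen at seed $u$. Let $D(u)$ be $W_1(s_1)$ minus the optimal value of the model at seed $u$. For $u\le1/M$, every row uses its top candidate, so $D(u)=0$.

Fix $u\in(1/2,1]$. Put $J=\lceil\log_2M\rceil\le L$, $u_j=2^{-j}u$ and $\pi^j=\pi_{u_j}$. In the model at any seed $u'$, the function $F=W-\tilde V^\pi$ has $c_x=g_x+e_x(u')\ge0$. Apply Lemma B.4(i) with $\eta=1/L$ to the policy $\pi^j$, first at seed $u_j$ and then at seed $u_{j-1}$. Since $\pi^j$ is optimal at $u_j$ and feasible at $u_{j-1}$,
$$D(u_j)\ge(1-\eta)\,\mathbb E_{\pi^j}\sum_hg_{x_h}-O(\Psi L)\,\iota(\pi^j),$$
$$D(u_{j-1})\le(1+\eta)\,\mathbb E_{\pi^j}\sum_h\big(g_{x_h}+e_{x_h}(u_{j-1})\big)+O(\Psi L)\,\iota(\pi^j).$$
For $j\le J$ we have $\Psi L\le b/M\le2^{1-j}b$. Therefore
$$D(u_{j-1})\le\frac{L+1}{L-1}D(u_j)+O\big(\omega+2^{-j}b\,\iota(\pi^j)\big).$$
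Iterating at most $L$ times from $D(u_J)=0$ gives
$$D(u)\lesssim L\omega+b\sum_{j=1}^J2^{-j}\iota(\pi^j).\tag{B.5}$$

**Step C: A bound for every episode.** Let $\pi$ be optimal for a model $\tilde\theta$ assembled from regular pools. Take a second family of pools, from the same posteriors, that satisfies the conclusion of Lemma B.3. Define $D$ and $\pi^j$ from this second family.

Lemma B.4(ii), applied to the second family at seed $u$, gives $\Delta(\pi^0)\lesssim\varepsilon+D(u)+w_b(\pi^0)$. In the model $\tilde\theta$ we have $\tilde V_1^\pi(s_1)\ge\tilde V_1^{\pi^0}(s_1)$, so the two sides of Lemma B.4(ii) give
$$\Delta(\pi)\le3\Delta(\pi^0)+O\big(w_b(\pi)+w_b(\pi^0)\big).$$
Combining these bounds with (B.5),
$$\Delta(\pi)\lesssim\varepsilon+L\omega+w_b(\pi)+b\sum_{j=0}^J2^{-j}\iota(\pi_{2^{-j}u}).$$
Average over $u\in(1/2,1]$. After a change of variables, the terms of the last sum become integrals over disjoint dyadic intervals, so its average is at most $2\int_0^1\iota(\pi_u)\,du$.

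Let $\bar\iota$ be the expectation of $\int_0^1\iota(\pi_u)\,du$ over unconditioned pools. Now average over the second family, conditioned on the event of Lemma B.3. That event has probability at least $1/(2\Lambda)$ and $\iota\ge0$, so
$$\Delta(\pi)\lesssim\varepsilon+L\omega+H^2L/b+b\,\iota(\pi)+\Lambda b\,\bar\iota.\tag{B.6}$$

**Step D: Summing over episodes.** Inequality (B.6) holds for every vector of counts, so it holds along the run of the algorithm. Let $I_t\in[0,H]$ be the sum of $1/n_x$ over the rows visited in episode $t$. Then $\sum_tI_t\le SAH(1+\log T)$.

In episode $t$, the quantity $\bar\iota_t$ is the conditional mean of $I_t$ given the history. The quantity $\iota_t(\pi_t)$ is its conditional mean given the history and $\pi_t$. By Lemma E.2, with probability at least $1-2e^{-L}$, both $\sum_t\bar\iota_t$ and $\sum_t\iota_t(\pi_t)$ are at most $4SAHL$.

With probability $1-O(1/T)$, these two bounds hold, the tables are good, and all pools are regular. The complement contributes $O(H)$ to the expected regret. Summing (B.6) and using Lemma B.2,
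$$\mathbb E[\mathrm{Reg}(T)]\lesssim T\Big(\frac{L^{13}H^2}{C}+L\omega+\frac{H^2L}{b}\Big)+bSAHL.$$
Take $(\omega,b)=(0,CL)$. Since $C^2\ge L^{12}HT/(SA)$, we get
$$\mathbb E[\mathrm{Reg}(T)]\lesssim SAHL^2C,\tag{B.7}$$
which is (4.1).

If $C<MR^2L^2/\Delta_{\min}$, then (B.7) already implies (4.2). Otherwise use the second admissible pair with $K=HR^2L^3/\Delta_{\min}+\Psi L$. By the last claim of Lemma B.2, the first three terms of (B.6) are $O(\Delta_{\min}/L)$. They can be absorbed into the left side whenever $\Delta(\pi_t)>0$. Summing the other two terms gives $\mathbb E[\mathrm{Reg}(T)]\lesssim MKSAHL$, which implies (4.2). ∎

## Appendix C. Proof of Supporting Lemmas

**Proof of Lemma B.1.** Drop the index $x$ and center $f$, so that $Pf=0$, $\|f\|_\infty\le2R$ and $f_{\max}:=\max_sf(s)\ge0$. Let $y_i$ be the value of $f$ at the $i$th next state in the table, and let $\Xi_N$ be the sum of the first $N$ noises. Put $\delta_n=1/(L\sqrt n)$.

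*Step 1: two maximal variables.* Define
$$Y_1=\max_{0\le N<T}\ \max_{0\le\lambda\le L}e^{-\lambda\Xi_N-N\lambda^2/2},\qquad Y_2=\max_{0\le N<T}\ \max_{0\le\lambda\le(f_{\max}+\delta_T/2)^{-1}}\prod_{i\le N}(1-\lambda y_i).$$
These are independent and at least $1$. Each has the form $\max_{N,\lambda}e^{\psi_N(\lambda)}$ with $\lambda\in[0,\lambda_{\max}]$. Here $\psi_N$ is concave, $\psi_N(0)=0$, and $e^{\psi_N(\lambda)}$ is a supermartingale in $N$ starting at $1$.

If $\max_\lambda\psi_N(\lambda)>1$, the maximizer is at least $1/T$ for $Y_1$ and at least $1/(2RT)$ for $Y_2$. In both cases it is at least $e^{-L}\lambda_{\max}$. Round it down to the grid $\{(1-1/L)^j\lambda_{\max}:0\le j\le L^2\}$. By concavity, $\psi_N$ keeps at least a fraction $1-1/L$ of its value. Ville's inequality at each grid point gives
$$\mathbb P(Y_i\ge y)\le e(L^2+1)/y\qquad(e<y\le e^L).$$
Set $Z=L^4\min\{Y_1,e^{L/2}\}\min\{Y_2,e^{L/2}\}$. Integrating the tails gives $\mathbb EZ\lesssim L^{10}$. With probability at least $1-e^{-L/3}$, both $Y_i$ are at most $e^{L/2}$. Fix such a table and any $n=N+1\le T$, and write $\delta=\delta_n$.

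*Step 2: the reward.* We have $\tilde r-r=(\Xi_N-r)/n+\zeta/\sqrt n$, where $\zeta$ is standard normal. Put $z=(1+\Xi_N^-)/\sqrt n$.

For $N\ge1$, taking $\lambda=1$ in $Y_1$ shows that $\Xi_N^-/N\le L$. Taking $\lambda=\Xi_N^-/N$ then gives $(\Xi_N^-)^2/N\le2\log Y_1$. By Cauchy–Schwarz, $z^2\le1+2\log Y_1\le L+1$, and this also holds for $N=0$. Hence
$$\mathbb P(\tilde r\ge r+2\delta)\ge\mathbb P\big(z+2/L\le\zeta\le z+3/L\big)\gtrsim\frac1{LY_1}.\tag{C.1}$$

*Step 3: a log-concave proxy.* Let $E_0,\dots,E_N$ be standard exponentials and let $G\sim\mathrm{Gamma}(\nu,1)$, all independent. Put
$$X=\sum_{i=1}^NE_i(y_i+\delta)+E_0(f_{\max}+\delta)-2RG,\qquad p=\mathbb P(X\ge0).$$
Since $\nu\ge1$, the variable $X$ has a log-concave density, and its support is the whole line. Its survival function is therefore log-concave. A supporting line at $0$ gives some $\beta>0$ with $\mathbb P(X\ge t)\le pe^{-\beta t}$ for all real $t$.

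Thus $\beta X-\log p$ is stochastically dominated by a standard exponential. For $\lambda=(1-1/L)\beta$, it follows that $\mathbb Ee^{\lambda X}\le Lp^{1-1/L}$.

Finiteness of this expectation forces $\lambda(f_{\max}+\delta)<1$. So $\lambda'=\lambda/(1-\lambda\delta/2)$ lies in the range defining $Y_2$, and
$$0<1-\lambda(y_i+\delta)\le(1-\lambda\delta/2)(1-\lambda'y_i).$$
Consequently,
$$\frac1{\mathbb Ee^{\lambda X}}=(1+2\lambda R)^\nu\big(1-\lambda(f_{\max}+\delta)\big)\prod_{i=1}^N\big(1-\lambda(y_i+\delta)\big)\le\gamma_nY_2,$$
where $\gamma_n=\sup_{\lambda\ge0}(1+2\lambda R)^\nu e^{-n\lambda\delta/2}$.

Since $n\delta\ge1/L$, we have $\gamma_n\le(3\nu RL)^\nu=\kappa\alpha_{\min}\le T$. For $n\ge n_*$ we have $n\delta/2\ge2\nu R$, so $\gamma_n=1$. Finally, $p^{1-1/L}\ge1/(L\gamma_nY_2)$ and $L\gamma_nY_2\le e^{L-2}$, which give
$$p\ge\frac1{eL\gamma_nY_2}\ge2e^{-L}.\tag{C.2}$$

*Step 4: the transition.* Represent $\tilde P$ by giving weight $E_i$ to the $i$th observed state and an independent weight $G_s\sim\mathrm{Gamma}(\alpha(s),1)$ to each state $s$, and normalizing. Then $\tilde Pf\ge-2\delta$ exactly when
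$$X':=\sum_{i=1}^NE_i(y_i+2\delta)+\sum_sG_s\big(f(s)+2\delta\big)\ge0.$$
Let $s^+$ maximize $f$. The sum $\sum_{s\ne s^+}G_s$ is stochastically dominated by $G$. The variable $G_{s^+}$ dominates a $\mathrm{Gamma}(\alpha_{\min},1)$ variable, whose density at $y\in(0,L]$ is at least $\alpha_{\min}e^{-y}/L$. Hence, for every real $t$,
$$\mathbb P(G_{s^+}\ge t)\ge\frac{\alpha_{\min}}L\big(\mathbb P(E_0\ge t)-e^{-L}\big).$$
Conditioning on the other weights and using (C.2),
$$\mathbb P(X'\ge0)\ge\frac{\alpha_{\min}}L(p-e^{-L})\gtrsim\frac1{\kappa L^2Y_2}.\tag{C.3}$$

For $n\ge n_*$, couple the variables so that $G\ge\sum_sG_s$. Then $X'\ge X+\delta\sum_{i=1}^NE_i-E_0(f_{\max}+\delta)$. The last two terms have a negative sum with probability
$$\Big(1+\frac{\delta}{f_{\max}+\delta}\Big)^{-N}\le e^{-N\delta/(6R)}\le e^{-L}.$$
So in this range
$$\mathbb P(X'\ge0)\ge p-e^{-L}\gtrsim\frac1{LY_2}.\tag{C.4}$$
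The reward and the transition are independent under the posterior. Multiplying (C.1) by (C.3) or by (C.4) proves (B.1). ∎

**Proof of Lemma B.2.** Given the tables at later steps, the variables $Z_x$ at step $h$ are independent, each with mean $O(L^{10})$. Integrating out steps $1,2,\dots,H$ in turn gives $\mathbb E\Lambda\le(1+O(1/(SH)))^{SH}\lesssim1$.

Now fix the tables. Since $r_x\ge0$ and $\underline V_{h+1}\ge-R$, we have $\underline V_h(s)\le\theta_x\underline V_{h+1}$ for $x\in\mathcal X^*$. So along a trajectory of $\pi^*$, the process
$$\Upsilon_h=R+\underline V_h(s_h)+\sum_{i<h}r_{x_i}$$
is a submartingale with values in $[0,2R]$. It follows that
$$\mathbb E_{\pi^*}\Upsilon_{h+1}^2\ge\mathbb E_{\pi^*}\Upsilon_h^2+\mathbb E_{\pi^*}\mathrm{Var}_{P_{x_h}}(\underline V_{h+1}).$$
Summing over $h$ gives $\mathbb E_{\pi^*}\sum_hv_{x_h}(\underline V_{h+1})\le H+4R^2\le5R^2$. This proves the last claim.

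The visiting probabilities of $\pi^*$ do not depend on the tables, and $\mathbb E[Z_x\mid\underline V_{h+1}]\lesssim L^{10}$. Therefore $\mathbb E\varepsilon\lesssim L^{11}R^2/C=L^{13}H^2/C$. ∎

**Proof of Lemma B.3.** Call a candidate $\tilde\theta$ of $x\in\mathcal X^*$ *successful* if $\tilde\theta\,\underline V_{h+1}\ge\theta_x\underline V_{h+1}$. The tables are fixed, so successes are independent. By (B.1) and the inequality $(1-q)^M\le1/(1+Mq)$, with probability at least $1/\Lambda$ every row of $\mathcal X^*$ has a success among its $M$ candidates.

We also require that every row of $\mathcal X^*$ with $n_x\ge n_*$ and $\lceil Z_x\rceil\le M$ has a success among its first $\lceil Z_x\rceil$ candidates. By (B.1), this fails with probability at most $SHe^{-L}$. Since $\Lambda\le T$, both requirements and regularity hold together with probability at least $1/(2\Lambda)$.

On this event we prove $W_h\ge\underline V_h$ by backward induction, which suffices. Fix $x\in\mathcal X^*$ at step $h$. Abbreviate $W=W_{h+1}$, $\underline V=\underline V_{h+1}$, $n=n_x$ and $v=v_x(\underline V)$. Since $W_h\ge-R$, we need a member of the pool with $\tilde\theta W\ge\theta_x\underline V-\epsilon_x$. Any successful member works, because $W\ge\underline V$.

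If $M_x=M$, the pool contains a success. Suppose $M_x<M$. Then
$$C\big/\sqrt{n\,\bar v_x(W)}\le M_x<M,\tag{C.5}$$
and $\bar v_x(W)\le2R^2$ implies $n\ge n_*$. If $M_x\ge Z_x$, the pool again contains a success.

There remains the case $M_x<\min\{Z_x,M\}$. Put $d=\bar P_x(W-\underline V)\ge0$. Since $n\ge n_*$, good tables satisfy $\mathrm{Var}_{\bar P_x}(\underline V)\le2\mathrm{Var}_{P_x}(\underline V)+1$. Also $0\le W-\underline V\le2R$. Hence
$$\bar v_x(W)\le1+2\mathrm{Var}_{\bar P_x}(\underline V)+2\bar P_x\big[(W-\underline V)^2\big]\le4(v+Rd).$$
Apply Lemma E.1(b) to $W$ and Lemma E.1(a) to $\underline V$. The terms of order $1/n$ are dominated because $n\ge n_*$. Every candidate therefore satisfies
$$\tilde\theta W\ge\theta_x\underline V+d-O\Big(\sqrt{L(v+Rd)/n}\Big).$$

- If $Rd\ge v$, then $Rd\ge1$, and the error term is $O(Rd\sqrt{L/n})\le d$.
- If $Rd<v$, then (C.5) gives $1/\sqrt n\le M_x\sqrt{8v}/C$, and the error term is $O(\sqrt L\,vM_x/C)\le\epsilon_x$.

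This completes the induction. ∎

**Proof of Lemma B.4.** Suppose $\|F_h\|_\infty\le B$ and $F_{H+1}=0$. Expanding the variances and shifting the index gives
$$\begin{aligned}\mathbb E_\pi\sum_h\mathrm{Var}_{P_{x_h}}(F_{h+1})&\le\mathbb E_\pi\sum_h\big[F_h(s_h)^2-(P_{x_h}F_{h+1})^2\big]\\&\le2B\,\mathbb E_\pi\sum_h|F_h(s_h)-P_{x_h}F_{h+1}|.\end{aligned}\tag{C.6}$$

(i) Put $z_x=(\tilde P_x-P_x)F_{h+1}$, so that $F_h(s)-P_xF_{h+1}=c_x+z_x$. Let $\Sigma_c=\mathbb E_\pi\sum_h|c_{x_h}|$ and $\Sigma_z=\mathbb E_\pi\sum_h|z_{x_h}|$. By telescoping, the quantity to be bounded is at most $\Sigma_z$. By (B.3), Cauchy–Schwarz and (C.6),
$$\Sigma_z\lesssim\sqrt{\Psi\,\iota(\pi)(\Sigma_c+\Sigma_z)}+\Psi\,\iota(\pi).$$
Thus $\Sigma_z\le\frac\eta2(\Sigma_c+\Sigma_z)+O(\Psi/\eta)\,\iota(\pi)$. Rearranging proves (i).

(ii) Take $F=V^*-\tilde V^\pi$. Then
$$c_x=\big(V_h^*(s)-\theta_xV^*_{h+1}\big)+\big(\theta_xV^*_{h+1}-\tilde\theta_xV^*_{h+1}\big).$$
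The first term is nonnegative, and its expected sum is $\Delta(\pi)$.

The differences $V_h^*(s)-P_xV_{h+1}^*$ are nonnegative with expected sum at most $H$. So (C.6) gives $\mathbb E_\pi\sum_hv_{x_h}(V^*_{h+1})\le3H^2$. By (B.2) and Cauchy–Schwarz, the absolute values of the second term have expected sum
$$O\big(H\sqrt{L\,\iota(\pi)}+\Psi\,\iota(\pi)\big)=O(w_b(\pi)).$$
Now apply (i) with $\eta=1/2$. ∎

## Appendix D. Proof of Theorem 4.2

Below, $c>0$ is a small absolute constant. We take $c_2=c/4$ and then take $c_1$ large. Regret is nondecreasing in time, so it suffices to consider the first $T=\lceil e^{2c_2\nu}\rceil$ episodes.

**The instance.** Put $t_0=\lceil4S\nu\rceil$, $\rho=1/(2t_0)$ and $m=\lceil\nu/40\rceil$. Fix a goal state $g$.

- Step 1 leads to a decision state with probability $\rho$, and otherwise to one other state.
- At step 2, the decision state has two actions. The *safe* action has mean reward $1/2$ and leads to a state other than $g$. The *risky* action has mean reward $0$ and leads to $g$. Every other state leads to a uniformly random state.
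- At step 3, the mean reward is $\mathbb 1\{s=g\}$.

Everywhere else there is one action, and unspecified mean rewards are $0$. The expected regret is half the expected number of safe plays.

**An event of constant probability.** Consider the following requirements on the reward noise.

- The partial sums of the safe row satisfy $\Xi_N\ge-(N+1)/20$ for all $N$.
- The risky row and all step-3 rows satisfy $|\bar r_x-r_x|\le1/40$ whenever they have at least $m$ visits.

The first holds with probability at least $1-e^{-1/200}$, by Ville's inequality for $e^{-\Xi_N/10-N/200}$. The second fails with probability $O(Se^{-c\nu})$. Condition on noise sequences satisfying both. This does not change the sampler's law given the history.

With probability at least $1/2-O(Se^{-c\nu})\ge1/4$, the first $t_0$ episodes avoid the decision state and visit every step-3 row at least $\nu$ times. Assume that this happens too.

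**The risky action stalls.** Consider a later episode in which the risky row has exactly $m$ visits. Its sampled probability of reaching $g$ is a Beta variable with mean at most $1/10$ and total parameter at least $\nu$. Except with probability $\eta=O(Se^{-c\nu})$, the following all hold:

- This sampled probability is at most $3/20$.
- The sampled risky reward is at most $1/20$.
- Every sampled step-3 reward is within $1/20$ of the truth.

This is a union bound, so it holds for every coupling. On this event, the risky action has sampled value at most $1/4$, while the safe action has sampled value at least $\tilde r_{\rm safe}-1/20$. The risky action can then be chosen only if $\tilde r_{\rm safe}\le3/10$.

If the safe row has $n-1$ visits, its posterior mean is at least $9/20-1/(2n)$. So the risky action is chosen with probability at most $p_n+\eta$, where
$$p_n=\Phi\Big(\frac1{2\sqrt n}-\frac{3\sqrt n}{20}\Big)<\frac23$$
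and $\Phi$ is the standard normal distribution function. The sequence $p_n$ is summable, and $T\eta\le1/10$.

Reaching the decision state is independent of the sampled model, and each safe play increases $n$ by one. So once the risky row has $m$ visits, it receives no more with probability at least $\prod_{n\le T}(1-p_n-\eta)\gtrsim1$.

Altogether, with probability bounded below by an absolute constant, the risky action is played at most $m$ times. The decision state is reached at least $\rho T/2$ times, except with probability $e^{-\rho T/8}$. Hence $\mathbb E[\mathrm{Reg}(T)]\gtrsim\rho T/2-m$. Since $\rho T\ge e^{2c_2\nu}/(10S\nu)$, the claim follows for large $c_1$. ∎

## Appendix E. Useful Inequalities

We use Ville's inequality: a nonnegative supermartingale started at $1$ reaches $y$ with probability at most $1/y$.

**Lemma E.1 (Concentration)** *Fix a row, a count $n$ and a function $f$, and put $B=\|f\|_\infty$.*

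*(a) With probability $1-O(e^{-L})$ over the table, $|\bar r-r|\lesssim\sqrt{L/n}$ and*
$$|(\bar P-P)f|\lesssim\sqrt{\frac{L\,\mathrm{Var}_P(f)}n}+\frac{\nu BL}n,\qquad \mathrm{Var}_{\bar P}(f)\le2\mathrm{Var}_P(f)+O\Big(\frac{\nu B^2L}n\Big).$$

*(b) Given the data, with probability $1-O(e^{-L})$ a posterior draw satisfies $|\tilde r-\bar r|\lesssim\sqrt{L/n}$ and*
$$|(\tilde P-\bar P)f|\lesssim\sqrt{\frac{L\,\mathrm{Var}_{\bar P}(f)}n}+\frac{BL}n.$$

**Proof** The reward bounds are sub-Gaussian tail bounds. The transition bounds are trivial for $n=1$, so let $n\ge2$.

For (a), center $f$ under $P$ and apply Bernstein's inequality to $f$ and to $f^2$. The prior contributes $O(\nu B/n)$ and $O(\nu B^2/n)$ respectively.

For (b), center $f$ under $\bar P$, and let $m\ge n/2$ be the total Dirichlet parameter. Write $\tilde P$ as normalized Gamma weights. Their sum has mean $m$ and is independent of $\tilde P$. By Jensen's inequality, for $|\lambda|\le1/(4B)$,
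$$\mathbb Ee^{\lambda m\tilde Pf}\le\prod_s\big(1-\lambda f(s)\big)^{-m\bar P(s)}\le e^{m\lambda^2\mathrm{Var}_{\bar P}(f)}.$$
Chernoff's bound completes the proof. ∎

**Lemma E.2** *Let $I_t\in[0,H]$ be adapted to a filtration, with conditional means $\mu_t$. With probability at least $1-e^{-L}$, we have $\sum_{t\le T}\mu_t\le2\sum_{t\le T}I_t+2HL$.*

**Proof** Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\big(\sum_{i\le t}(\mu_i/2-I_i)/H\big)$ is a supermartingale. Apply Ville's inequality. ∎
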